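# Which dependence structures survive temporal aggregation? A central limit theorem for copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible limits of the copula of aggregated returns, without assuming that the margins converge. Returns may be any stationary, strongly mixing sequence whose sums spread out no faster than a power $n^{\kappa}$ with $\kappa<1$. The limits are exactly the copulas of stable laws with indices in $(1,2]$. Moreover, convergence of the copula forces a limit theorem for the margins. Unless the limit is independence or a Fréchet–Hoeffding bound, the normalized sums converge to a stable law, which the limit copula determines up to location and scale. With no upper bound on the growth of the sums, a tail independent limit must be Gaussian. We also show that a sufficiently active Lévy process with the same nontrivial copula at all horizons is stable. The proofs treat a copula as a curve of measures and factorize its entire parametrizations.

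***JEL—*** C58, G11, G12

***AMS 2020 subject classification—*** 60F05, 60E07, 60G51, 62H05, 30D20

## 1 Introduction

The dependence between asset returns is often measured at one frequency and needed at another. Hu and Leeuwenkamp (2023) introduce two local dependence measures: $\iota$, which depends only on the copula, and $\delta$, which also involves a margin. They find tail asymmetry in five-minute returns, and argue that it matters at every horizon because dependence persists under temporal aggregation. In this paper we determine which dependence structures can persist.

Existing results on persistence concern extreme levels at a fixed horizon. Hauksson et al. (2001) show that finite aggregation preserves the extremal dependence of regularly varying returns, and Das and Fasen-Hartmann (2023) treat finer tail events. These results do not describe a fixed level, such as 5%, as the horizon grows.

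Long horizons are the subject of classical limit theory. Affinely normalized sums have stable limits (Sharpe, 1969; Resnick and Greenwood, 1979), also under mixing (Ibragimov and Linnik, 1971; Bartkiewicz et al., 2011). Convergence of the copula is then a by-product, as in the Gaussian limit of Palmes (2014). However, a copula is invariant under all increasing transformations of the margins. Its convergence only says that the sums converge after some *nonlinear* normalization, to which the convergence of types theorem does not apply. For maxima this causes no difficulty, because maxima commute with increasing maps. The limits are then the extreme-value copulas, and convergence of the margins is a separate matter (Segers, 2012). Sums do not commute with increasing maps, and we know of no corresponding classification for them.

Our main contribution is this classification, under a growth condition which holds for independent or polynomially mixing returns with a moment of order greater than one. We prove that every limit copula is the copula of a stable law. We also prove that, apart from three trivial limits, **convergence of the copula implies convergence of the margins**. A statement about ranks alone thus implies a limit theorem for the returns and identifies its stable indices. Finally, we treat Lévy processes as the horizon shrinks to zero. There Kallsen and Tankov (2006) recover the Lévy copula from the corners of the copula, whereas we classify the limits of the copula itself.

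Section 2 gives the setting and the theorems. Section 3 explains the method and tests the assumptions on examples. Section 4 draws the consequences for $\iota$ and $\delta$, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theory

### 2.1 Copulas and dependence measures

Let $(X,Y)$ have continuous margins and copula $C$, and let $(U,V)$ have distribution function $C$. We call the copulas
$$\Pi(u,v)=uv,\qquad M(u,v)=\min(u,v),\qquad W(u,v)=\max(u+v-1,0)$$
*trivial*. We call $C$ *tail independent* if
$$\mathbb P\big(U\notin[u,1-u],\ V\notin[u,1-u]\big)=o(u)\qquad(u\downarrow0).$$

For $\alpha,\beta\in(0,1)$, let $\omega$ be the largest solution of $C(\alpha,\omega)=\alpha\beta$, and let $q$ be the quantile function of $Y$. The lower tail measure $\delta$ of Hu and Leeuwenkamp (2023) is
$$\delta_{\alpha,\beta}=\frac{q(\omega)-q(\beta)}{q(\alpha\beta)-q(\beta)}\quad\text{if }\omega\le\beta,\qquad \delta_{\alpha,\beta}=-\frac{q(\omega)-q(\beta)}{q(1-\alpha+\alpha\beta)-q(\beta)}\quad\text{if }\omega>\beta.$$
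Replacing $q$ by the identity gives $\iota_{\alpha,\beta}$. The upper tail versions are analogous.

As a function of $\beta$, $\omega$ is a quantile function of $C(\alpha,\cdot)/\alpha$, and $\iota$ is continuous and strictly decreasing in $\omega$. Copulas are uniformly Lipschitz. Hence a sequence of copulas converges uniformly if and only if its measures $\iota_{\alpha,\beta}$ converge for almost every $(\alpha,\beta)$.

### 2.2 Temporal aggregation

Let $(X_i,Y_i)$ be log returns, and put $S_n=X_1+\dots+X_n$ and $T_n=Y_1+\dots+Y_n$. Write $H_n$ for the distribution function of $(S_n,T_n)$ and $C_n$ for its copula. The concentration function of a random variable $Z$ is $Q(Z;\lambda)=\sup_x\mathbb P(x\le Z\le x+\lambda)$. We use three assumptions.

- **(A1)** The sequence $(X_i,Y_i)$ is strictly stationary, its strong mixing coefficients $\mathfrak a(g)$ tend to zero, and every $H_n$ has continuous margins.
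- **(A2)** $Q(S_n;1)\to0$ and $Q(T_n;1)\to0$.
- **(A3)** For some $\kappa_0<1$, the vectors $n^{-\kappa_0}(S_n,T_n)$ are tight after centering.

Assumption (A2) is automatic for independent returns. Assumption (A3) holds if the returns have a moment of order $p>1$ and $\mathfrak a(g)=O(g^{-c})$ for some $c\in(0,1)$. To see this, truncate the returns at $n^{c/4}$. The truncated sum has standard deviation $O(n^{1-c/4})$, and the remainder has $L^1$ norm $O(n^{1-(p-1)c/4})$. The assumptions do not imply that $S_n$ or $T_n$ can be normalized to have a nondegenerate limit.

### 2.3 Limit copulas

#### 2.3.1 Definitions

**Definition 2.3.1.** A vector $(X,Y)$ with nondegenerate margins is *stable with indices* $(\theta_1,\theta_2)$ if, for every $n$, the sum of $n$ independent copies has the law of $(n^{1/\theta_1}X,n^{1/\theta_2}Y)$ up to a translation.

The two indices may differ. Gaussian laws have indices $(2,2)$, and correlations $0,1,-1$ give the trivial copulas.

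#### 2.3.2 Properties

**Theorem 2.3.1.** *Assume (A1), (A2) and $C_n\to C$. Assume also that (A3) holds or that $C$ is tail independent. Then:*

1. *Classification: $C$ is the copula of a stable law with indices in $(1,2]$. Every such copula occurs as a limit.*
2. *Convergence of the margins: if $C$ is nontrivial, there are constants $a_n,a_n'$ and $b_n,b_n'>0$ such that*
$$\Big(\frac{S_n-a_n}{b_n},\ \frac{T_n-a_n'}{b_n'}\Big)$$
*converges in distribution to a stable law with indices in $(1,2]$ and copula $C$.*
3. *Uniqueness: if $C$ is nontrivial, it determines this stable law up to the location and scale of each coordinate.*
4. *Tail dichotomy: if $C$ is tail independent, it is a Gaussian copula.*

The same conclusions hold at the other end of the frequency range.

**Theorem 2.3.2.** *Let $(X_t,Y_t)$ be a Lévy process with copulas $C_t$. Assume that, for some $\kappa_0<1$,*
$$Q(X_t;t^{\kappa_0})\to0\quad\text{and}\quad Q(Y_t;t^{\kappa_0})\to0\qquad(t\downarrow0).$$

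1. *If $C_t\to C$ as $t\downarrow0$, then statements 1–4 above hold for $(X_t,Y_t)$ as $t\downarrow0$.*
2. *If $C_t=C$ for all $t>0$ and $C$ is nontrivial, then $(X_1,Y_1)$ is stable.*

A coordinate satisfies this assumption if it has a Brownian part. It also does so if its Lévy measure satisfies $\nu(|x|>r)\ge r^{-p}$ for some $p>1$ and all small $r$.

## 3 Methodology

### 3.1 Factorization

We regard the limit copula as a curve of measures,
$$\mathbf C(u)=\mathbb P(U\le u,\ V\in\cdot\,),\qquad 0\le u\le1.$$
A marginal distribution function $F$ gives a parametrization $\mathbf C\circ F$ of this curve. The proof has four steps.

1. The ergodic theorem selects horizons along which the sums converge. The same copula appears at all the shorter horizons from which these sums are built. This makes the limiting parametrization an entire function in the total variation norm.
2. Uniformization of the curve shows that all such parametrizations have the form $F=G\circ h$, with a single entire function $G$ and polynomials $h$.
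3. A limit law of minimal degree has a power-law Lévy measure or none. It follows that $G$ is a stable distribution function.
4. Once the normalized sums have stayed near $G$ over a long range of horizons, the degree of $h$ is forced to be one, so they cannot leave.

Step 2 adapts the idea of a common right factor of a family of entire functions (Eremenko and Rubel, 1996; Ng, 2001). Step 4 is a first exit argument of the kind used for the Butler–McGehee lemma in dynamics. That a copula can determine the margins within a structured model is known for post-nonlinear mixtures (Achard and Jutten, 2005).

### 3.2 Test cases

The proof also shows that the nontrivial copulas in Theorem 2.3.1 have a density and are strictly increasing in each variable on $(0,1)^2$. Three examples explain the hypotheses.

1. *The trivial copulas must be excluded from statement 2.* Take i.i.d. $X_i$ in no domain of attraction. Let $(Y_i)$ be an independent copy of $(X_i)$, or let $Y_i=\pm X_i$. Then $C_n$ is constant and trivial.
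2. *Assumption (A2) cannot be dropped.* Let $(X_i,Y_i)=P_i-P_{i-1}$, with $P_i$ independent and uniform on a disc. Then $C_n$ is constant and nontrivial, and it vanishes near $(0,0)$.
3. *Assumption (A3) cannot simply be dropped.* Take i.i.d. copies of $(e^{\max(E_0,E_1)},e^{\max(E_0,E_2)})$, with $E_0,E_1,E_2$ independent unit Fréchet variables. The logarithms of a sum and of its largest term differ by at most $\log n$. Max-stability therefore gives $C_n\to C_1$, a copula with mass $1/3$ on the diagonal.

## 4 Results

Tail asymmetry and risk asymmetry, in the sense of Hu and Leeuwenkamp (2023), mean that the copula is not radially symmetric and not exchangeable, respectively.

**Corollary 4.1.** *Assume (A1)–(A3). Suppose that $\iota_{\alpha,\beta}(T_n\mid S_n)$ converges for almost every $(\alpha,\beta)$, and that the limit is not one of the constants $-1,0,1$. Then:*

1. *Both $\iota_{\alpha,\beta}(T_n\mid S_n)$ and $\delta_{\alpha,\beta}(T_n\mid S_n)$ converge for every $(\alpha,\beta)$. The limit function of $\iota$ determines that of $\delta$.*
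2. *If the limit has tail asymmetry or risk asymmetry, then it is not tail independent, and both stable indices lie in $(1,2)$.*
3. *If in statement 2 the returns are independent over time, then $|X_1|$ and $|Y_1|$ have regularly varying tails and infinite variance.*

Thus the marginal information which distinguishes $\delta$ from $\iota$ becomes redundant at long horizons. Also, asymmetry can survive in a limit only when *both* assets have non-Gaussian stable limits.

Statement 4 of Theorem 2.3.1 excludes several familiar models with no moment condition at all. Apart from $\Pi$, no Frank, Plackett or Farlie–Gumbel–Morgenstern copula is a limit under (A1) and (A2).

The classification extends to larger markets, with the obvious extension of Definition 2.3.1.

**Corollary 4.2.** *For any finite number of assets satisfying (A1)–(A3), a limit of the joint copulas $C_n$ as $n\to\infty$ is the copula of a stable law with indices in $(1,2]$.*

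## 5 Conclusion

Under (A1)–(A3), the dependence structures which survive temporal aggregation are the stable copulas with indices above one. Each nontrivial one can only be reached together with its own stable margins. The separation of copula and margins, which holds for maxima, therefore fails for sums.

We have not classified the tail dependent limits when (A3) fails. These include stable copulas with an index at most one, and extreme-value copulas. Stable distribution functions with index at most one are not entire of finite order, so this range needs a different method.

## References

Achard, S. and Jutten, C. (2005). Identifiability of post-nonlinear mixtures. *IEEE Signal Process. Lett.* 12, 423–426.

Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Related Fields* 150, 337–372.

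Das, B. and Fasen-Hartmann, V. (2023). Aggregating heavy-tailed random vectors: from finite sums to Lévy processes. arXiv:2301.10423.

Eremenko, A. and Rubel, L. A. (1996). The arithmetic of entire functions under composition. *Adv. Math.* 124, 334–354.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hauksson, H. A., Dacorogna, M., Domenig, T., Müller, U. and Samorodnitsky, G. (2001). Multivariate extremes, aggregation and risk estimation. *Quant. Finance* 1, 79–95.

Hu, W. and Leeuwenkamp, A. (2023). New general dependence measures: construction, estimation and application to high-frequency stock returns. arXiv:2309.00025.

Ibragimov, I. A. and Linnik, Yu. V. (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

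Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* 97, 1551–1572.

Ng, T. W. (2001). Imprimitive parametrization of analytic curves and factorizations of entire functions. *J. London Math. Soc.* 64, 385–394.

Palmes, C. (2014). Copula relations in compound Poisson processes. arXiv:1409.8621.

Pólya, G. (1926). On an integral function of an integral function. *J. London Math. Soc.* 1, 12–15.

Resnick, S. and Greenwood, P. (1979). A bivariate stable characterization and domains of attraction. *J. Multivariate Anal.* 9, 206–221.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Segers, J. (2012). Max-stable models for multivariate extremes. arXiv:1204.0332.

Sharpe, M. (1969). Operator-stable probability distributions on vector groups. *Trans. Amer. Math. Soc.* 136, 51–65.

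Titchmarsh, E. C. (1939). *The Theory of Functions*, 2nd ed. Oxford University Press.

Weyl, H. (1964). *The Concept of a Riemann Surface*, 3rd ed. Addison-Wesley.

## 6 Appendix

### 6.1 Classical results

We identify laws with their distribution functions and use the following facts.

**(F1)** (Kolmogorov–Rogozin; Esseen, 1968.) There is an absolute constant $c_0$ such that, for i.i.d. $Z_i$, the quantity $Q(Z_1+\dots+Z_m;\lambda)$ is at most each of
$$c_0\big[m(1-Q(Z_1;\lambda))\big]^{-1/2}\qquad\text{and}\qquad c_0\big[m\,\mathbb E\min(1,(Z_1-Z_2)^2/\lambda^2)\big]^{-1/2}.$$

**(F2)** (Pólya, 1926.) Let $G,h$ be nonconstant entire functions with $G\circ h$ of finite order. Then $G$ has order zero or $h$ is a polynomial. In the latter case $\operatorname{ord}(G\circ h)=\deg h\cdot\operatorname{ord}G$.

**(F3)** (Phragmén–Lindelöf; Titchmarsh, 1939, §5.6.) Let an entire function of order $\sigma$ be bounded, or $O(|z|)$, on the sides of a sector of opening less than $\pi/\sigma$. Then the same holds inside. In particular, a nonconstant entire function has order at least $1/2$ if it is bounded on a ray, and at least $1$ if it is bounded on a line.

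**(F4)** (Feller, 1971, VIII.8, Lemma 3.) Let $f$ be monotone, $c_n\to\infty$ and $\lambda_{n+1}/\lambda_n\to1$. If $\lambda_nf(c_nx)$ converges on a dense subset of $(0,\infty)$, and the limit is finite and positive on some interval, then the limit is a constant times a power of $x$.

**(F5)** (See Sato, 1999, §8.) Let $\mu$ be infinitely divisible with Gaussian covariance $\Sigma$ and Lévy measure $\nu$. As $t\downarrow0$, $t^{-1}\mu^{*t}\to\nu$ on $\nu$-continuity sets bounded away from the origin. Also, $\mu^{*t}$ rescaled by $t^{-1/2}$ tends to $N(0,\Sigma)$.

### 6.2 Proofs

Independent stable returns with indices in $(1,2]$ satisfy (A1)–(A3) and have constant $C_n$. The trivial copulas are Gaussian. It therefore remains to prove Theorem 2.3.1 for nontrivial $C$, which we now assume. We prove convergence of $S_n$. The argument for $T_n$ is symmetric.

#### 6.2.1 Aggregation as a convolution

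The first lemma is a form of the usual blocking argument.

**Lemma 1.** *(a) $\|H_{n+n'}-H_n*H_{n'}\|_\infty\to0$ as $n+n'\to\infty$.*

*(b) Suppose that $H_{n_k}$, with $n_k\to\infty$, converges after centering and scaling each coordinate to a law $\mu$ with nondegenerate margins. Then $\mu$ is infinitely divisible. If $m_k/n_k\to t\in(0,\infty)$, then $H_{m_k}$ converges to $\mu^{*t}$ with the same scaling and suitable centering.*

*The same holds for any finite number of coordinates.*

*Proof.* (a) Fix $g$ and $N$. Let $A$ be the sum of the returns $1,\dots,n$, and $B$ that of the returns $n+g+1,\dots,n+g+n'$. Then $A+B-(S_{n+n'},T_{n+n'})$ is a difference of two sums of $g$ returns, so it is bounded in probability. By (A2), the distribution function of $A+B$ is uniformly within $o(1)$ of $H_{n+n'}$.

Cut the range of each of the four coordinates of $(A,B)$ into $N$ intervals of probability $1/N$. A decreasing line crosses fewer than $2N$ cells of an $N\times N$ grid. Hence $\{A+B\le(x,y)\}$ lies between two unions of cells whose difference has probability at most $4/N$ under the product law. On unions of cells, the joint and product laws differ by at most $N^4\mathfrak a(g)$. Let $n+n'$, $g$ and $N$ tend to infinity in this order.

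(b) We rescale as for $H_{n_k}$ and work modulo translations. The scales tend to infinity by (A2), so boundedly many returns are negligible. By (a), $H_{\lfloor n_k/m\rfloor}^{*m}\to\mu$. Hence $H_{\lfloor n_k/m\rfloor}$ is tight and its limit points are $m$-th convolution roots of $\mu$. So $\mu$ is infinitely divisible, its roots are unique, and $H_{\lfloor rn_k\rfloor}\to\mu^{*r}$ for rational $r>0$.

For rationals $r<t<r'$, part (a) shows that $H_{m_k}$ is tight, and that each limit point is $\mu^{*r}$ convolved with a factor of $\mu^{*(r'-r)}$. Let $r,r'\to t$. ∎

#### 6.2.2 Choice of horizons

Put $\Delta=\mathbb E\operatorname{Var}(U\mid V)\le1/12$, computed under $C$. Let $\varepsilon=\Delta/6$ if $\Delta>0$, and $\varepsilon=1/72$ otherwise. Fix an integer $L\ge2$ with $c_0(L\varepsilon)^{-1/2}<\varepsilon/2$. Let $q_j$ be the quantile function of $S_{L^j}$, and put
$$R_j=q_j(1-\varepsilon)-q_j(\varepsilon),\qquad d_j=\log_L(R_j/R_{j-1}).$$
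Define $R_j'$ and $d_j'$ in the same way for $T$.

If $\lambda<R_{j-1}$, then $Q(S_{L^{j-1}};\lambda)\le1-\varepsilon$. By (F1) and Lemma 1(a), $Q(S_{L^j};\lambda)<\varepsilon$ once $j$ is large. Therefore, for large $j$,
$$R_{j-1}\le|q_j(u)-q_j(u')|\le R_j\qquad\text{if }u,u'\in[\varepsilon,1-\varepsilon]\text{ and }|u-u'|\ge\varepsilon.\tag{1}$$
Splitting $[\varepsilon,1-\varepsilon]$ at $1/2$ gives $R_j\ge2R_{j-1}$.

Call a sequence $j_k\to\infty$ *$\kappa$-regular* for $S$ if the limits $e_i=\lim_kd_{j_k-i}$ exist and are finite for all $i\ge0$, and
$$e_i=o(i),\qquad\limsup_{i\to\infty}\frac{e_0+\dots+e_{i-1}}{i}\le\kappa.$$

**Lemma 2.** *There is a sequence $j_k\to\infty$ along which $d_{j_k+i}$ and $d'_{j_k+i}$ have finite limits for every $i\in\mathbb Z$. It can be chosen $\kappa_1$-regular for $S$ and $\kappa_2$-regular for $T$, with $\kappa_1<1$ and $\kappa_2<\infty$.*

*Proof under (A3).* We have $R_j,R_j'=O(L^{j\kappa_0})$, so the Cesàro means of $d_j$ and $d_j'$ have upper limit at most $\kappa_0$. Set both sequences equal to zero for indices below the range of (1). This gives a point of the compact space $([0,\infty]^2)^{\mathbb Z}$.

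Take a weak limit point of the empirical measures of its first $N$ shifts. This measure is shift invariant and is supported on limit points of the shifts. By lower semicontinuity, each coordinate has mean at most $\kappa_0$. By Birkhoff's theorem, almost surely all coordinates are finite and both backward averages converge to finite limits, whose means are at most $\kappa_0$. Choose such a point in the support for which the first limit is at most $\kappa_0$. Convergence of the averages implies $e_i=o(i)$. ∎

*Proof when $C$ is tail independent.* Choose $m=m_n\to\infty$ so slowly that
$$m\|C_n-C\|_\infty\to0,\qquad\max_{l\le m}\|H_{ln}-H_n^{*l}\|_\infty\to0.$$
Let $(A_i,B_i)$, $i\le m$, be i.i.d. with law $H_n$, translated to have medians zero. Denote their probability transforms by $(U_i,V_i)$ and their sum by $(A,B)$. The copula of $(A,B)$ tends to $C$.

Put $J_K=[K/m,1-K/m]$. Let $\tau_K$ and $\tau_K'$ be the largest absolute values on $J_K$ of the quantile functions of $A_1$ and $B_1$. For $\lambda<\tau_K$ we have $Q(A_1;\lambda)\le1-K/m$. So (F1) gives, for all $N>0$,
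$$Q(A;N\tau_K)\le c_0(N+1)K^{-1/2},\qquad Q(B;N\tau_K')\le c_0(N+1)K^{-1/2}.\tag{2}$$
Let $A^K=\sum_iA_i\mathbf 1\{U_i\notin J_K\}$ and $\sigma_K^2=\operatorname{Var}(A-A^K)$.

*Step 1: for fixed $K$, $A^K$ and $B$ are asymptotically independent.* Whenever $U_i\notin J_K$, replace $B_i$ by an independent draw from the law of $B_1$ given $U_1\in J_K$. The new sum $B'$ is independent of $A^K$. The expected number of replacements is $2K$. Fix $K'$. With probability tending to one, all removed terms are at most $\tau'_{K'}$ in absolute value, by tail independence. So are all inserted terms, since each exceeds this bound with probability $O(K'/m)$.

Thus $\mathbb P(|B-B'|>2N\tau'_{K'})\le2K/N+o(1)$. By (2), uniformly in $y$, the events $\{B\le y\}$ and $\{B'\le y\}$ differ with probability at most
$$2K/N+c_0(4N+1)/\sqrt{K'}+o(1).$$
Let $K'\to\infty$ and then $N\to\infty$.

*Step 2: the remaining terms are not negligible.* Let $N$ be an integer. By Chebyshev's inequality, the events $\{A\le x\}$ and $\{A^K+\mathbb E(A-A^K)\le x\}$ differ with probability at most $N^{-2}+2NQ(A;\sigma_K)$. Step 1 gives
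$$\|C-\Pi\|_\infty\le2N^{-2}+4N\liminf_nQ(A;\sigma_K).$$
Since $C\ne\Pi$, there are $\eta>0$ and $K_n\to\infty$ with $Q(A;\sigma_{K_n})>\eta$ for large $n$.

*Step 3: they produce a Gaussian limit at shorter horizons.* Rescale so that $\sigma_{K_n}=1$. Then $\tau_{K_n}\to0$ by (2). Since $A_2$ has median zero, $\mathbb E\min(1,A_1^2)\le2\,\mathbb E\min(1,(A_1-A_2)^2)$. By (F1), the measures
$$\Lambda_n(dx)=m\min(1,x^2)\,\mathbb P(A_1\in dx)$$
therefore have bounded mass. Along a subsequence they converge on $[-\infty,\infty]$ to a measure $\Lambda$. We have $\Lambda\{0\}\ge1$, because $\Lambda_n[-\tau_{K_n},\tau_{K_n}]\ge1$.

For each $r>0$, dominated convergence shows that $\int_{|x|\ge r\sqrt t}t/\min(1,x^2)\,d\Lambda\to0$ as $t\downarrow0$. Hence, if $t_n\to0$ slowly enough,
$$t_nm\,\mathbb P(|A_1|>r\sqrt{t_n})\to0\ \text{ for all }r>0,\qquad m\,\mathbb E[A_1^2;|A_1|\le\sqrt{t_n}]\to\Lambda\{0\}.$$
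The truncated variable has median zero, so its variance is at least half its second moment. By the central limit theorem for triangular arrays, the centered sum of $\lfloor t_nm\rfloor$ terms, divided by $\sqrt{t_n}$, has a nondegenerate normal limit along a subsequence.

The same argument applies to $B$, with a common $t_n$. A joint limit is infinitely divisible with normal margins, hence Gaussian. Lemma 1(b) moves this convergence to horizons $L^{j_k}$, and shows that $d_{j_k+i}$ and $d'_{j_k+i}$ tend to $1/2$ for every $i$. ∎

#### 6.2.3 Entire parametrizations

Let $\mathcal M$ be the Banach space of complex measures on $[0,1]$ with the total variation norm. The measure $\mathbf C(u)\in\mathcal M$ has total mass $u$. Call a nonconstant nondecreasing function $F:\mathbb R\to[0,1]$ *admissible* if $\mathbf C\circ F$ extends to an entire $\mathcal M$-valued function whose total mass, again written $F$, has finite order.

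We do not require $F(-\infty)=0$ or $F(\infty)=1$. Admissibility depends only on $C$. Let $\mathbb D=\{lL^{-i}:l,i\in\mathbb N\}$.

**Lemma 3.** *Let $(j_k)$ be $\kappa$-regular for $S$, let $t\in\mathbb D$, and put $n_k=tL^{j_k}$. Suppose that the distribution functions of $(S_{n_k}-a_k)/R_{j_k}$ converge to a right-continuous function $F$ at its continuity points.*

*(a) For $0<s<1/\kappa$ and large $|\xi|$, we have $|\int e^{\mathrm i\xi x}dF(x)|\le e^{-|\xi|^s}$. The same holds with $T$ in place of $S$.*

*(b) If $\Delta>0$, $\kappa<1$ and $F$ is nonconstant, then $F$ is admissible, of order at most $1/(1-\kappa)$.*

*Proof.* Let $\psi$ be a Lipschitz function on $[0,1]$ with $|\psi|\le1$. In case (a), take $\psi=1$. Define a measure on $\mathbb R$ by
$$\pi_\psi(x,x']=\mathbb E[\psi(V);\ F(x)<U\le F(x')].$$
We show that, for $|\xi|$ beyond a threshold independent of $\psi$,
$$|\hat\pi_\psi(\xi)|\le e^{-|\xi|^s}.\tag{3}$$

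Put $r_i=\lim_kR_{j_k-i}/R_{j_k}=L^{-(e_0+\dots+e_{i-1})}$, which decreases to zero. Fix a large $i$ and consider $1/r_{i-1}\le|\xi|\le1/r_i$. By Lemma 1(a), we may replace $(S_{n_k},T_{n_k})$ by a sum of $m=tL^i$ independent blocks with law $H_{L^{j_k-i}}$. This changes neither $F$ nor the limit copula.

Let $(U_l,V_l)$ be the probability transforms of the blocks. Up to a constant, the normalized first coordinate is $Z=\sum_lZ_l$, where $Z_l=q_{j_k-i}(U_l)/R_{j_k}$. The probability transform $V^*$ of the second coordinate is a coordinatewise nondecreasing function of $V_1,\dots,V_m$, with values in $[0,1]$.

Put $W_l=\lceil NV_l\rceil$. Compare the values of this function at opposite corners of each grid cell, and telescope in each coordinate. This shows that $V^*$ is within $m/N$ in $L^1$ of a function of $W_1,\dots,W_m$. Conditioning on these variables gives
$$|\mathbb E\,\psi(V^*)e^{\mathrm i\xi Z}|\le\operatorname{Lip}(\psi)\frac mN+\Big(\mathbb E\big|\mathbb E[e^{\mathrm i\xi Z_1}\mid W_1]\big|^2\Big)^{m/2}.\tag{4}$$
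In case (a), take $N=1$.

Let $U_1'$ be a conditionally independent copy of $U_1$ given $W_1$, with corresponding value $Z_1'$. The expectation in parentheses in (4) equals $\mathbb E\cos(\xi(Z_1-Z_1'))$. As $k\to\infty$,
$$\mathbb E(U_1-U_1')^2\to2\,\mathbb E\operatorname{Var}(U\mid\lceil NV\rceil)\ge12\varepsilon.$$
So for large $k$ the pair $(U_1,U_1')$ satisfies the conditions of (1) with probability at least $6\varepsilon-\varepsilon^2-4\varepsilon\ge\varepsilon$. On this event,
$$\frac{r_{i+1}}{2r_{i-1}}\le|\xi(Z_1-Z_1')|\le2.$$
Use $1-\cos x\ge x^2/3$ for $|x|\le2$. Letting $k\to\infty$, and then $N\to\infty$ in case (b), we obtain
$$\limsup_k|\mathbb E\,\psi(V^*)e^{\mathrm i\xi Z}|\le\exp\Big(-\frac{\varepsilon tL^i}{24}\Big(\frac{r_{i+1}}{r_{i-1}}\Big)^2\Big)=\exp(-L^{i-o(i)}).$$

The measures $\mathbb E[\psi(V^*);Z\in dx]$ converge vaguely to $\pi_\psi$. Their Fourier transforms therefore converge when integrated against $L^1$ functions. So the same bound holds for $\hat\pi_\psi$ almost everywhere in the given range, and then everywhere in it by continuity. Since $|\xi|\le1/r_i\le L^{(\kappa+o(1))i}$, this proves (3) and (a).

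In case (b), take $1<s<1/\kappa$. By Fourier inversion, $\pi_\psi$ has an entire density bounded by $\exp(c(1+|\operatorname{Im}z|^{s/(s-1)}))$, uniformly in $\psi$. This density is linear in $\psi$, and Lipschitz functions are dense among the continuous functions on $[0,1]$. It thus defines a locally bounded, weak-* holomorphic map into $\mathcal M$, which is holomorphic in norm by Cauchy's formula. A primitive of this map extends $\mathbf C\circ F$. Letting $s\uparrow1/\kappa$ gives the order. ∎

Let $\mathcal L$ be the set of nondegenerate subsequential limit laws of $S_n$ under increasing affine normalizations. It is closed under increasing affine maps and nondegenerate weak limits. By Lemma 1(b), it is also closed under $F\mapsto F^{*t}$.

**Lemma 4.** *We have $\Delta>0$. There is $F_0\in\mathcal L$ such that all $F_0^{*t}$, $t\in\mathbb D$, are admissible, with uniformly bounded order. If $C$ is tail independent, it is Gaussian.*

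*Proof.* Take $(j_k)$ from Lemma 2 and put $Z_k=(S_{L^{j_k}}-q_{j_k}(\varepsilon))/R_{j_k}$. Then $\mathbb P(0\le Z_k\le1)\ge1/2$. If $(Z_k)$ were not tight, there would be $\eta>0$ and $\lambda_k\to\infty$ with $Q(Z_k;\lambda_k)\le1-\eta$ along a subsequence. For a fixed large $i$, (F1) and Lemma 1(a) would give $Q(S_{L^{j_k+i}};\lambda_kR_{j_k})<1/2$. Then $R_{j_k+i}>\lambda_kR_{j_k}$, contrary to Lemma 2.

The same holds for $T$, so the normalized vectors have a subsequential limit $\mu$. By Lemmas 1(b) and 3(a), $\mu$ is infinitely divisible and the margins of every $\mu^{*t}$ have integrable characteristic functions. Each $\mu^{*t}$ is a limit of normalized sums and has continuous margins, so it has copula $C$.

Suppose $\Delta=0$. Then under $\mu^{*m}$ the first coordinate is a function $f_m$ of the second, whose density we call $g_m$. Plancherel's theorem, applied to $e^{\mathrm i\xi f_m}g_m$, gives
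$$\int|\hat\mu(\xi,\zeta)|^{2m}d\zeta=\int|\hat\mu(0,\zeta)|^{2m}d\zeta<\infty\qquad\text{for all }\xi\text{ and }m.$$
Taking $2m$-th roots and letting $m\to\infty$ gives $\sup_\zeta|\hat\mu(\xi,\zeta)|=1$. The supremum is attained, by the Riemann–Lebesgue lemma. The closed subgroup $\{|\hat\mu|=1\}$ of $\mathbb R^2$ is thus uncountable, so it contains a line. Then $\mu$ is carried by a line and $C\in\{M,W\}$, a contradiction. Hence $\Delta>0$, and Lemma 3(b) gives the second claim for the first margin $F_0$ of $\mu$.

Finally, let $C$ be tail independent and fix $x>0$. By (F5), each coordinate of $\mu^{*t}$ exceeds $x$ in absolute value with probability $O(t)$. So both do with probability $o(t)$, and the Lévy measure of $\mu$ is carried by the axes. Since $C\ne\Pi$, the Gaussian covariance has $\Sigma_{12}\ne0$. By (F5), $C$ is the copula of $N(0,\Sigma)$. ∎

#### 6.2.4 A common factor

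**Lemma 5.** *There is an admissible distribution function $G$, of order at least one, such that every admissible $F$ equals $G\circ h$ for an increasing real polynomial $h$. In particular, every admissible $F$ is a distribution function.*

*Proof. Step 1: the Riemann surface of the curve.* Let $\mathcal R$ be the set of convergent Puiseux elements
$$\sum_{j\ge0}\mathbf c_j(u-u_0)^{j/n},\qquad u_0\in\mathbb C,\quad\mathbf c_j\in\mathcal M,$$
whose total mass is identically $u$. We take $n$ minimal and identify elements which differ by the choice of the root. With local coordinate $(u-u_0)^{1/n}$, the set $\mathcal R$ is a Hausdorff complex manifold of dimension one. This is Weierstrass's construction of analytic configurations (Weyl, 1964). It uses only re-expansion and the identity theorem, so it applies to coefficients in $\mathcal M$. Evaluation at the center is a holomorphic map $\mathbf e:\mathcal R\to\mathcal M$.

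Let $F$ be admissible, and let $\mathbf F$ be the entire extension of $\mathbf C\circ F$. Near $z_0\in\mathbb C$, choose a coordinate $w$ with $F=F(z_0)+w^n$, and expand $\mathbf F=\sum\mathbf c_jw^j$. Let $g=\gcd\{j\ge1:\mathbf c_j\ne0\}$, which divides $n$ since $\mathbf c_n$ has mass one. The series defines an element $\tilde F(z_0)\in\mathcal R$, and in its local coordinate the map $\tilde F$ reads $z\mapsto w(z)^g$. Thus $\tilde F:\mathbb C\to\mathcal R$ is holomorphic and $\mathbf e\circ\tilde F=\mathbf F$.

Being analytic, $F$ is strictly increasing on $\mathbb R$. If $x$ is real and $F'(x)>0$, then $\tilde F(x)$ is the Taylor series of $\mathbf C$ at $F(x)$. By continuity,
$$\tilde F=\tilde F_0\circ F_0^{-1}\circ F\quad\text{on }\mathbb R.\tag{5}$$
So all the maps $\tilde F$ take values in one component $\mathcal R_0$.

*Step 2: uniformization.* The surface $\mathcal R_0$ is noncompact, since the total mass of $\mathbf e$ is a nonconstant holomorphic function on it. It also receives a nonconstant holomorphic map from $\mathbb C$. By uniformization and Liouville's theorem, its universal cover is a map $P:\mathbb C\to\mathcal R_0$. Put $\mathbf G=\mathbf e\circ P$, with total mass $G$, and lift $\tilde F_0$ to an entire function $h_0$.

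Complex conjugation of centers and coefficients is an anticonformal involution of $\mathcal R_0$ which fixes $\tilde F_0(\mathbb R)$ pointwise. Its lift fixing $h_0(0)$ fixes all of $h_0(\mathbb R)$, and has the form $w\mapsto a\bar w+b$. Hence $h_0(\mathbb R)$ lies in a line. Also, $h_0$ is injective on $\mathbb R$ because $F_0=G\circ h_0$. After an affine change of $w$, $h_0$ is therefore real and increasing on $\mathbb R$.

By (5), each $\tilde F$ has an entire lift $h$ equal to $h_0\circ F_0^{-1}\circ F$ on $\mathbb R$. So $F=G\circ h$, with $h$ real and increasing.

*Step 3: $G$ has positive order.* Write $h_0(\mathbb R)=(w_-,w_+)$. On this interval $G$ increases from $0$ to $1$, and $\mathbf G=\mathbf C\circ G$. Suppose $G$ has order zero. Then $w_-$ and $w_+$ are finite, by (F3). The meromorphic functions
$$\mathbf G/G\qquad\text{and}\qquad(\mathbf C(1)-\mathbf G)/(1-G)$$
have norm one on $(w_-,w_+)$, so they have no poles at $w_\pm$. Consequently, the laws of $V$ given $U\le u$, and given $U>1-u$, converge in total variation as $u\downarrow0$.

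Their limits are absolutely continuous, so $C$ is tail independent. By Lemma 4, $C$ is Gaussian, with nonzero correlation. But then the law of $V$ given $U\le u$ tends weakly to a point mass, a contradiction.

By (F2), every $h$ is now a polynomial and $G$ has finite order. In particular $h_0(\mathbb R)=\mathbb R$, so $G$ is an admissible distribution function. Its order is at least one by (F3). ∎

#### 6.2.5 The common factor is stable

**Lemma 6.** *The set $\mathcal L$ contains a stable law $G\circ h$, with $h$ an increasing polynomial.*

*Proof.* Let $\mathcal K_D$ be the set of $F\in\mathcal L$ such that, for every $t\in\mathbb D$, $F^{*t}=G\circ h_t$ with $h_t$ an increasing polynomial of degree at most $D$. By Lemmas 4 and 5 and (F2), some $\mathcal K_D$ is nonempty. Take the least such $D$.

The set $\mathcal K_D$ is invariant under increasing affine maps and under $F\mapsto F^{*t}$ for $t\in\mathbb D$. It is closed under nondegenerate weak limits, because polynomials of bounded degree which converge at infinitely many points converge coefficientwise. Let
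$$\mathcal K^0=\{F\in\mathcal K_D:F(0)=1/3,\ F(1)=2/3\}.$$
The polynomials $h_1$ of its members are uniformly bounded on $[0,1]$, and their limits are increasing and nonconstant. They therefore form a compact set.

*Step 1: the degree does not depend on $t$.* Fix $F\in\mathcal K_D$. Let $Z_t$ have law $F^{*t}$, let $n(t)=\deg h_t$, and put $\Theta(x)=1-G(x)+G(-x)>0$. Below, $c$ and $c'$ are positive constants that do not depend on $x$, and $x$ is large. We have
$$\Theta(c'x^{n(t)})\le\mathbb P(|Z_t|>x)\le\Theta(cx^{n(t)}).$$
For an integer $m\ge4$,
$$2\,\mathbb P(|Z_t|>2x)\le\mathbb P(|Z_{mt}|>x)\le m\,\mathbb P(|Z_t|>x/m).$$
For the left inequality, use the $m$ disjoint events on which one summand exceeds $2x$ in absolute value while the absolute values of the others add up to at most $x$.

The left inequality gives $2\Theta(c'x^{n(t)})\le\Theta(cx^{n(mt)})$, so $n(mt)\le n(t)$. Thus $n(4^i)$ is eventually constant. The same inequality then yields $B>1$ with $2\Theta(Bx)\le\Theta(x)$ for all large $x$.

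The right inequality gives $\Theta(c'x^{n(mt)})\le m\Theta(cx^{n(t)})$. If $n(mt)<n(t)$, then for each $k$ the right side is eventually at most $m2^{-k}$ times the left side, which is impossible. So $n(mt)=n(t)$. Any two elements of $\mathbb D$ have a common multiple of this kind, so $n(t)$ is constant. By minimality it equals $D$.

*Step 2: the Lévy measure is a power law.* By Step 1 and compactness, the polynomials of $\mathcal K^0$ have bounded coefficients, and their coefficients of $x^D$ are bounded away from zero. For $t\in\mathbb D$, choose $a_t,b_t$ such that $F^{*t}(a_t+b_t\,\cdot)\in\mathcal K^0$. Then $a_t,b_t\to0$ as $t\to0$. Hence, for each $x\ne0$,
$$h_t(x)=(1+o(1))\,c_tx^D,\qquad c_t\to\infty.$$
Let $\nu$ be the Lévy measure of $F$. By (F5) and monotonicity, at continuity points $x>0$,
$$t^{-1}\big(1-G(c_tx^D)\big)\to\nu(x,\infty),\qquad t^{-1}G(-c_tx^D)\to\nu(-\infty,-x).$$
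Take $t_n\to0$ in $\mathbb D$ with $t_{n+1}/t_n\to1$, and apply (F4) to each limit and to their sum. Either $\nu=0$, or its two tails are $c_\pm x^{-\theta}$ with a common $\theta$. Since $\nu$ is a Lévy measure, $0<\theta<2$.

If $F$ has no Gaussian part, it is therefore stable. Otherwise (F5) and closedness show that $\mathcal K_D$ contains a normal law. ∎

**Lemma 7.** *The function $G$ is a stable distribution function in $\mathcal L$. Its index $\theta$ lies in $(1,2]$, and its order is $\theta/(\theta-1)$.*

*Proof.* Let $F=G\circ h$ be the law from Lemma 6, with index $\theta$. It is entire, of finite order $\sigma\ge1$. Up to a translation, its characteristic function for $\xi>0$ is
$$\varphi(\xi)=e^{-c\xi^\theta}\ \ (\operatorname{Re}c>0),\qquad\text{or}\qquad\varphi(\xi)=e^{-c\xi-\mathrm ib\xi\log\xi}\ \ (\theta=1,\ c>0,\ b\ne0).$$
In both cases there are $\phi_\pm\ge0$ with $\phi_++\phi_-=\pi/\theta$ and the following property. Between the positive axis and any ray in $-\phi_+<\arg\xi<\phi_-$, the continuation of $\varphi$ is $O(e^{-c'|\xi|^\theta})$ for some $c'>0$. In the first case $\phi_\pm=(\pi/2\pm\arg c)/\theta>0$. In the second case the sector is a half-plane.

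Write $F'(z)=f(z)+\overline{f(\bar z)}$, where $f(z)=(2\pi)^{-1}\int_0^\infty e^{-\mathrm i\xi z}\varphi(\xi)\,d\xi$ for real $z$. For $z>0$ and $0\le\phi<\min(\phi_+,\pi)$, rotate the path to $\arg\xi=-\phi$. The resulting integral is bounded on $\phi-\pi\le\arg z\le\phi$. Argue in the same way for $z<0$. It follows that $F'$ is bounded on closed subsectors of
$$|\arg z|<\min(\phi_+,\pi)\qquad\text{and}\qquad|\arg(-z)|<\min(\phi_-,\pi).$$

Call a direction *exceptional* if $F$ is not $O(|z|)$ on any open sector around it. The exceptional directions form a closed set $\mathcal E$, contained in two conjugate arcs of length $\pi\max(1-1/\theta,0)$. This set is nonempty, since $F$ is not affine. By (F3), each component of $\mathcal E$ has length at least $\pi/\sigma$.

Hence $\theta>1$, the two arcs are disjoint, and $\sigma\ge\theta/(\theta-1)$. Fourier inversion gives the reverse inequality. So $\mathcal E$ consists of exactly these two arcs.

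Let $D=\deg h$. Near infinity, $h$ is invariant under a conformal map $z\mapsto e^{2\pi\mathrm i/D}z+O(1)$, and therefore so is $F$. Thus $\mathcal E$ is invariant under rotation by $2\pi/D$. As it has two components, $D\le2$. An increasing polynomial has odd degree, so $h$ is affine. ∎

#### 6.2.6 Proof of Theorem 2.3.1

Normalize $G$ so that $G(0)=\varepsilon$ and $G(1)=1-\varepsilon$. Let $\Phi_j$ be the distribution function of $(S_{L^j}-q_j(\varepsilon))/R_j$. Choose $\kappa\in(1/\theta,1)$ with $1/(1-\kappa)<2\theta/(\theta-1)$. By Lemmas 5 and 7 and (F2),
$$\text{an admissible function of order at most }1/(1-\kappa)\text{ is an affine image of }G.\tag{6}$$
We record two facts about sequences $j_k\to\infty$.

**(I)** *If $\limsup_kd_{j_k-i}\le\kappa$ for every $i\ge0$, then $\Phi_{j_k}\to G$.*

Every subsequence has a further subsequence which is $\kappa$-regular and along which $\Phi_{j_k}$ has a Helly limit $F$. This limit is nonconstant, because $\Phi_j(0)=\varepsilon$ and $\Phi_j(1)=1-\varepsilon$. By Lemma 3(b) and (6), it is an affine image of $G$. The normalization gives $F=G$.

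**(II)** *If $\Phi_{j_k}\to G$, then $d_{j_k+i}\to1/\theta$ for every $i\in\mathbb Z$.*

This follows from Lemma 1(b) and convergence of quantiles, since $G^{*t}$ is a translate of $G$ dilated by $t^{1/\theta}$.

Since $G\in\mathcal L$, normalized sums converge to $G$ along some $n_k$. Along a subsequence, $n_k/L^{j_k}$ converges in $[1,L]$ for suitable $j_k$. Lemma 1(b) then gives $\Phi_{j_k}\to G$. By (II), after thinning, $d_j\le\kappa$ for $j_k-k\le j\le j_k$.

Suppose that $d_j>\kappa$ infinitely often. Increase each $j_k$ until, for the first time, $d_{j_k+1}>\kappa$. The new sequence satisfies the hypothesis of (I). So (II) gives $d_{j_k+1}\to1/\theta<\kappa$, a contradiction.

Thus $d_j\le\kappa$ eventually, and $\Phi_j\to G$ by (I). Every sequence of horizons has a subsequence along which $n_k/L^{j_k}$ converges in $[1,L]$. By Lemma 1(b), $S_n$ normalized by its own $\varepsilon$- and $(1-\varepsilon)$-quantiles therefore converges to $G$ along the full sequence.

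By symmetry $T_n$ also has a stable limit. Since $C_n\to C$, the normalized vectors converge to a law $\mu$ with copula $C$. By Lemma 1(b), $\mu^{*m}$ also has copula $C$. Its margins are those of $\mu$, dilated by $m^{1/\theta_1}$ and $m^{1/\theta_2}$ and translated. So $\mu$ is stable. This proves statements 1 and 2, and statement 4 is part of Lemma 4.

For statement 3, let $\mu'$ be another stable law with indices in $(1,2]$ and copula $C$. Apply the argument above to independent returns with law $\mu'$. Its first margin $G_1$ then also has the property in Lemma 5. Hence $G_1=G\circ h$ and $G=G_1\circ h_1$, for polynomials $h$ and $h_1$. They are mutually inverse, so they are affine. The second margin is treated in the same way. ∎

We also obtain the properties used in Section 3.2. The map $\mathbf C\circ G$ is analytic on $\mathbb R$ with values in the closed subspace $L^1\subset\mathcal M$, so $C$ has a density. For $v>0$, the function $C(G(x),v)$ is analytic, nondecreasing and nonconstant, hence strictly increasing. The same holds in the other variable.

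#### 6.2.7 Proof of Theorem 2.3.2

Neither coordinate is compound Poisson with drift, so all margins are continuous (Sato, 1999, Theorem 27.4). Repeat the proof with horizons $t\downarrow0$ and indices $j\to-\infty$. The convolution identity of Lemma 1(a) is now exact, Lemma 1(b) is immediate from characteristic functions, and (1) holds for all $j\in\mathbb Z$.

The direction of the limit matters in two places. In Lemma 2, the assumption gives $R_j,R_j'\ge L^{j\kappa_0}$ for very negative $j$. So the averages of $d_j$ and $d_j'$ over $-N<j\le0$ have upper limit at most $\kappa_0$, and we take the empirical measures over these shifts. In Section 6.2.6, if $d_j>\kappa$ for infinitely many negative $j$, then the increased indices $j_k$ still tend to $-\infty$. This proves statement 1, and shows that $d_j\le\kappa$ for all very negative $j$.

Now let $C_t=C$ for all $t$. The proof of Lemma 3 used the divergence of $j_k$ only to obtain the convolution identity, inequality (1) and convergence of the copulas. It therefore applies to the constant sequence $j_k=0$, which is $\kappa$-regular. By (6), the law of $X_1$ is an affine image of $G$. Likewise $Y_1$ is stable. Stable margins and a constant copula make $(X_1,Y_1)$ stable. ∎

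#### 6.2.8 Proofs of the corollaries

*Proof of Corollary 4.1.* By Section 2.1, $C_n$ converges to a nontrivial copula $C$. Since $C(\alpha,\cdot)$ is strictly increasing, the levels $\omega$ converge for all $(\alpha,\beta)$. The normalized quantile functions of $T_n$ converge locally uniformly to a strictly increasing stable quantile function. As $\delta$ is invariant under location and scale, statement 1 follows from Theorem 2.3.1.

Gaussian copulas are exchangeable and radially symmetric. So an asymmetric limit is neither Gaussian nor tail independent, and its indices are not both $2$. If exactly one index were $2$, one coordinate would have no jumps and the other no Gaussian part, which gives $C=\Pi$. This proves statement 2. Statement 3 follows from the classical description of stable domains of attraction (Feller, 1971, XVII.5). ∎

*Proof of Corollary 4.2.* Apply the ergodic selection of Lemma 2 to all coordinates at once. The first two paragraphs of the proof of Lemma 4 then give an infinitely divisible law $\mu$ with continuous margins and copula $C$.

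Call a coordinate *linked* if its bivariate copula with some other coordinate is nontrivial. By Theorem 2.3.1, each linked coordinate has a stable limit. As in Section 6.2.6, the linked coordinates converge jointly to a stable law.

A coordinate joined by $M$ or $W$ to an unlinked coordinate is itself unlinked. The unlinked coordinates thus split into classes within which all copulas are $M$ or $W$. Regard these classes and the set of linked coordinates as blocks. Coordinates in different blocks are pairwise independent under $\mu$. Hence the Gaussian covariance of $\mu$ is block diagonal and its Lévy measure is carried by the block subspaces, so the blocks are independent.

Represent each unlinked class by signed copies of one standard normal variable, and the linked block by its stable limit. The product of these laws is stable and has copula $C$. ∎
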